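# A Short Proof of the Dependent Lindeberg CLT for the Fidis of Empirical Processes of Cluster Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gómez [2014] obtained a central limit theorem (CLT) for the finite-dimensional distributions (fidis) of empirical processes of cluster functionals, in which mixing is replaced by a condition on covariances of complex exponentials. His proof rests on the Gaussian replacement method of Bardet et al. [2008]. We prove the whole theorem from one scalar recursion and one pointwise inequality, without calling on any other CLT. The same recursion gives a criterion for weakly dependent arrays, which we check on the extremogram counts of a non-mixing autoregression.

## I. Introduction

The extreme values of a time series tend to arrive in groups. Statistics of extremes are therefore often built by cutting the sample into blocks and adding up a function of the extremes in each block. Drees and Rootzén [2010] developed the limit theory of these sums under $\beta$-mixing. That assumption excludes models as simple as

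$$X_i=b^{-1}(X_{i-1}+\zeta_i),\qquad i\in\mathbb Z, \tag{1}$$

with an integer $b\ge2$ and independent $\zeta_i$ uniform on $\{0,\dots,b-1\}$; see Andrews [1984]. The main theorem of Gómez [2014], his Theorem 1, gives convergence of the fidis with no mixing assumption. Our purpose is to prove it directly.

Gómez deduces his theorem from Theorem 1 of Bardet et al. [2008]. That result is stated with moments of order $2+\delta$, so it must first be adapted to Lindeberg's condition. Gómez-García [2020] writes the method out for random fields. It uses a Gaussian array, an array of independent copies, Taylor expansions in several variables, and comparisons between the moments of the blocks and Gaussian moments. Another route is to compare the blocks with independent ones, extend Lindeberg's condition to linear combinations of functionals, and invoke the Lindeberg–Feller theorem, whose proof is a second comparison of products.

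Here only one comparison is made: the characteristic function of the $j$-th partial sum is compared with the $j$-th power of a real number. The error at each step is controlled through the largest coordinate of a block, so Lindeberg's condition is used exactly as it is assumed, one functional at a time. No auxiliary random variables appear, and the only limit theorem used is Lévy's continuity theorem.

The ingredients are classical, and our contribution is their arrangement. Telescoping the characteristic functions of dependent blocks is part of Bernstein's method, as in Volkonskii and Rozanov [1959]; see also Withers [1981]. The Taylor bound (8) and the comparison of a characteristic function with $1-\frac12\mathbb E\xi^2$ come from the textbook proof for independent variables [Billingsley, 1995, §§26–27].

Section II fixes the notation. Section III states the theorem and a consequence under weak dependence. It also explains why that consequence differs from Proposition 1 of Gómez [2014], whose hypotheses are incompatible as printed. Section IV treats model (1), and Section V contains the proofs. All references to Gómez [2014] are to the arXiv text.

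## II. Cluster Functionals and Their Empirical Processes

### I. Cluster functionals

Let $E\subseteq\mathbb R^d$ be a Borel set containing $0$. A *cluster functional* is a measurable map $f:\bigcup_{r\ge1}E^r\to\mathbb R$ that vanishes on null blocks and is unchanged when the initial and final zeros of a block are deleted. The notion is due to Yun [2000] and Segers [2003], and in this generality to Drees and Rootzén [2010].

### II. The empirical process

Let $(X_{n,i})_{1\le i\le n}$ be a row-wise stationary $E$-valued array with $v_n:=\mathbb P\{X_{n,1}\ne0\}>0$. We write $x_n\ll y_n$ for $x_n/y_n\to0$.

**Definition 1** (Drees and Rootzén [2010]). Cut the $n$-th row into $m_n:=\lfloor n/r_n\rfloor$ blocks $Y_{n,j}:=(X_{n,i})_{(j-1)r_n<i\le jr_n}$, and put $Y_n:=Y_{n,1}$. The empirical process indexed by a class $\mathcal F$ of cluster functionals is

$$Z_n(f):=\frac1{\sqrt{nv_n}}\sum_{j=1}^{m_n}\big(f(Y_{n,j})-\mathbb Ef(Y_n)\big),\qquad f\in\mathcal F.$$

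The variables $f(Y_n)$ are taken to be square integrable. The two basic assumptions are:

**(C.1)** For all $f\in\mathcal F$ and $\varepsilon>0$,
$$\mathbb E\Big[(f(Y_n)-\mathbb Ef(Y_n))^2\,\mathbf 1\{|f(Y_n)-\mathbb Ef(Y_n)|>\varepsilon\sqrt{nv_n}\}\Big]=o(r_nv_n).$$

**(C.2)** For all $f,g\in\mathcal F$, $\ (r_nv_n)^{-1}\operatorname{Cov}(f(Y_n),g(Y_n))\to c(f,g)$.

As a limit of covariances, $c$ is positive semidefinite. Let $(Z(f))_{f\in\mathcal F}$ be a centered Gaussian process, possibly degenerate, with covariance function $c$.

## III. The CLT for the Fidis and Its Use under Weak Dependence

For $f_1,\dots,f_k\in\mathcal F$, set

$$W_{n,j}:=(nv_n)^{-1/2}\big(f_p(Y_{n,j})-\mathbb Ef_p(Y_n)\big)_{1\le p\le k}.$$

For complex variables, $\operatorname{Cov}(U,V)$ means $\mathbb E[UV]-\mathbb EU\,\mathbb EV$.

**Theorem 1** (Gómez [2014]). *Assume (C.1), (C.2) and $r_n\ll n$. Suppose that, for all $k\ge1$, all $f_1,\dots,f_k\in\mathcal F$ and all $t\in\mathbb R^k$,*

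$$T_n:=\sum_{j=1}^{m_n}\Big|\operatorname{Cov}\Big(e^{\mathrm i\langle t,\,W_{n,1}+\dots+W_{n,j-1}\rangle},\,e^{\mathrm i\langle t,\,W_{n,j}\rangle}\Big)\Big|\longrightarrow0. \tag{2}$$

*Then the fidis of $(Z_n(f))_{f\in\mathcal F}$ converge to those of $(Z(f))_{f\in\mathcal F}$.*

**Remark 1.** The original statement assumes $r_n\ll v_n^{-1}\ll n$, which implies $r_n\ll n$. Stationarity enters our proof only through the fact that the blocks have the same law. The proof therefore also gives the random field version [Gómez-García, 2020, Theorem 3], on listing the blocks in reverse lexicographic order.

### I. Weak dependence

Lipschitz constants on $E^u$ refer to the distance $\sum_{i\le u}\|x_i-y_i\|$. Following Doukhan and Louhichi [1999], we say that the array has *$\psi$-weak dependence coefficients* $\epsilon_n(l)$ if

$$\big|\operatorname{Cov}\big(F(X_{n,i_1},\dots,X_{n,i_u}),\,G(X_{n,j_1},\dots,X_{n,j_{u'}})\big)\big|\le\psi(u,u',\operatorname{Lip}F,\operatorname{Lip}G)\,\epsilon_n(l) \tag{3}$$

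whenever $i_1<\dots<i_u<i_u+l\le j_1<\dots<j_{u'}\le n$ and $F,G$ are real Lipschitz functions bounded by $1$. We allow the four usual choices of $\psi(u,u',L,L')$:

$$u'L',\qquad uL+u'L',\qquad uu'LL',\qquad uL+u'L'+uu'LL'.$$

The corresponding coefficients are written $\theta_n$, $\eta_n$, $\kappa_n$ and $\lambda_n$.

### II. A criterion for weakly dependent arrays

For $1\le l_n<r_n$, let $Y_{n,j}^-$ be $Y_{n,j}$ without its last $l_n$ entries, and put $Y_n^-:=Y_{n,1}^-$.

**Proposition 1.** *Assume (C.1), (C.2), (3) and $r_n\ll n$. Suppose that there are numbers $L_n>0$ with the following properties.*

**(A)** *For each $f\in\mathcal F$ there are functions $g_n:E^{r_n-l_n}\to\mathbb R$ with $\operatorname{Lip}g_n=O(L_n)$ and*
$$\mathbb E|f(Y_n)-g_n(Y_n^-)|=o(\sqrt{nv_n}/m_n).$$

**(D)** $\ m_n\,\psi\big(n,r_n,L_n/\sqrt{nv_n},L_n/\sqrt{nv_n}\big)\,\epsilon_n(l_n)\to0.$

*Then the fidis of $(Z_n(f))_{f\in\mathcal F}$ converge to those of $(Z(f))_{f\in\mathcal F}$.*

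**Remark 2.** Proposition 1 of Gómez [2014] draws the same conclusion from (C.1), (C.2) and the following hypotheses.

- (a) $1\ll l_n\ll r_n\ll v_n^{-1}\ll n$.
- (b) Both $\operatorname{Var}(f(Y_n)-f(Y_n^-))$ and $\mathbb E[f(Y_n^-)^2\mathbf 1\{|f(Y_n^-)|>\sqrt{nv_n}\}]$ are $o(r_n^4v_n/n^3)$.
- (c) $\sup_x\mathbb P\{X_{n,1}\in B(x,\rho/2)\}\le C\rho^\alpha$ for some positive $C$, $\alpha$ and $\rho=\rho_n$.
- (d) For some $\beta>0$, $\epsilon_n(l)=O(l^{-\beta})$ and $l_n^{-\beta}=o((r_n/n)^s)$, where $s=2$ for $\theta_n$ and $s=3$ for the other coefficients.
- (e) $r_n\ll\ln n$.

By (a) and (e), $l_n^{-\beta}(n/r_n)^s\ge n^s(\ln n)^{-\beta-s}$ for large $n$. The right side tends to infinity, which contradicts (d). The printed statement is thus true but empty. If (e) is deleted it becomes false, as a counterexample in Section V shows. This is why we use (A) and (D) instead.

## IV. Application: Extremogram Counts

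We check that Proposition 1 applies to the stationary solution of (1), whose marginal law is uniform on $[0,1]$. Take $E=[0,1]$, $v_n=b^{-k_n}$ with integers $k_n$, and $X_{n,i}=(X_i-1+v_n)_+/v_n$. The sample extremogram of Davis and Mikosch [2009] is a ratio of counts of joint exceedances. Within a block these counts are

$$f_h(x_1,\dots,x_r)=\sum_{i=1}^{r-h}\mathbf 1\{x_i>0,\ x_{i+h}>0\},\qquad h=0,1,2,\dots$$

**Proposition 2.** *If $\sqrt{nv_n}\,\ln n\ll r_n\ll v_n^{-1}\ll n$, then the fidis of $(Z_n(f_h))_{h\ge0}$ converge to those of a centered Gaussian process with covariance*

$$c(f_h,f_{h'})=b^{-\max(h,h')}\Big(|h-h'|+\frac{b+1}{b-1}\Big). \tag{4}$$

For instance, one may take $v_n\asymp n^{-1/2}$ and $r_n=\lfloor n^{1/3}\rfloor$. Doukhan and Gómez [2015] study exceedance counts for the same model by a coupling method.

## V. Proofs

***Proof of Theorem 1.*** Fix $f_1,\dots,f_k$ and $t$. Write $m=m_n$, $\xi_j=\langle t,W_{n,j}\rangle$, $W_{n,1}=(w_1,\dots,w_k)$ and $\sigma^2=\sum_{p,p'}t_pt_{p'}c(f_p,f_{p'})$. Since $m\sim n/r_n\to\infty$, assumptions (C.1) and (C.2) give

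$$m\,\mathbb E[w_p^2\mathbf 1\{|w_p|>\varepsilon\}]\to0,\qquad m\,\mathbb Ew_p^2\to c(f_p,f_p),\qquad m\,\mathbb E\xi_1^2\to\sigma^2. \tag{5}$$

Hence $q:=1-\frac12\mathbb E\xi_1^2$ lies in $[0,1]$ for large $n$, and $q^m\to e^{-\sigma^2/2}$.

*The recursion.* Let $a_j=\mathbb Ee^{\mathrm i(\xi_1+\dots+\xi_j)}$, with $a_0=1$. The $\xi_j$ have the same law, so the $j$-th covariance in (2) is $a_j-a_{j-1}a_1$. Now

$$a_j-q^j=q\,(a_{j-1}-q^{j-1})+(a_j-a_{j-1}a_1)+a_{j-1}(a_1-q). \tag{6}$$

Since $|q|\le1$ and $|a_{j-1}|\le1$, induction on $j$ gives

$$|a_m-q^m|\le T_n+m\,|a_1-q|. \tag{7}$$

*The pointwise inequality.* Let $\phi(x)=\min(x^2,x^3)$ for $x\ge0$. For real $x$, Taylor's formula gives

$$\Big|e^{\mathrm ix}-1-\mathrm ix+\frac{x^2}2\Big|=x^2\,\Big|\int_0^1(1-s)(1-e^{\mathrm isx})\,ds\Big|\le\phi(|x|). \tag{8}$$

As $\mathbb E\xi_1=0$, it follows that $|a_1-q|\le\mathbb E\phi(|\xi_1|)$. Put $\tau=\sum_p|t_p|$. Then $|\xi_1|\le\tau\max_p|w_p|$, and $\phi$ is increasing, so for every $\varepsilon>0$,

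$$\phi(|\xi_1|)\le\max_p\phi(\tau|w_p|)\le\tau^2\sum_{p=1}^kw_p^2\,\big(\tau\varepsilon+\mathbf 1\{|w_p|>\varepsilon\}\big).$$

By (5), $\limsup_n m|a_1-q|\le\tau^3\varepsilon\sum_pc(f_p,f_p)$. Since $\varepsilon$ is arbitrary, $m|a_1-q|\to0$.

Thus (2) and (7) give $a_m\to e^{-\sigma^2/2}$. Here $a_m$ is the characteristic function of $(Z_n(f_p))_{p\le k}$ at $t$, and $e^{-\sigma^2/2}$ is that of $(Z(f_p))_{p\le k}$. By Lévy's continuity theorem, pointwise convergence of characteristic functions to a characteristic function implies convergence in law. $\square$

The remaining proofs concern the complements only.

***Proof of Proposition 1.*** Keep the notation above. The limits $q^m\to e^{-\sigma^2/2}$ and $m|a_1-q|\to0$ did not use (2). Let $g_{n,p}$ be the function that (A) provides for $f_p$, and set

$$\xi'_j=(nv_n)^{-1/2}\sum_pt_p\big(g_{n,p}(Y_{n,j}^-)-\mathbb Ef_p(Y_n)\big).$$

Define $a'_j$ and $T'_n$ from the $\xi'_j$ as $a_j$ and $T_n$ are defined from the $\xi_j$.

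By (A), $\delta_n:=m\,\mathbb E|\xi_1-\xi'_1|\to0$. Stationarity and $|e^{\mathrm ix}-e^{\mathrm iy}|\le|x-y|$ give $|a_m-a'_m|\le\delta_n$ and $m|a_1-a'_1|\le\delta_n$. The $\xi'_j$ have the same law, so (7) holds for them with the same $q$. Therefore

$$|a_m-q^m|\le T'_n+2\delta_n+m|a_1-q|.$$

For $j\ge2$, the variables $e^{\mathrm i(\xi'_1+\dots+\xi'_{j-1})}$ and $e^{\mathrm i\xi'_j}$ are functions of at most $n$ and at most $r_n$ entries of the row. These two sets of entries are more than $l_n$ apart. Because the blocks are disjoint, the real and imaginary parts of both functions have Lipschitz constants at most $KL_n/\sqrt{nv_n}$, with $K\ge1$ independent of $n$ and $j$. Applying (3) to the four real covariances yields

$$T'_n\le4K^2m\,\psi\big(n,r_n,L_n/\sqrt{nv_n},L_n/\sqrt{nv_n}\big)\,\epsilon_n(l_n).$$

This tends to $0$ by (D), so again $a_m\to e^{-\sigma^2/2}$. $\square$

***Counterexample for Remark 2.*** Let $X_i=JU_i$, where $J$ is uniform on $\{0,1\}$, the $U_i$ are uniform on $[0,1]$, and all these variables are independent. For $n\ge3$ take

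$$v_n=n^{-0.95},\quad r_n=\lfloor n^{0.9}\rfloor,\quad l_n=\lfloor n^{0.5}\rfloor,\quad X_{n,i}=\frac{(X_i-1+2v_n)_+}{2v_n},$$

and let $\mathcal F$ consist of $f(x)=\max_ix_i$. Then $\mathbb P\{X_{n,1}\ne0\}=v_n$ and (a) holds. Condition (c) holds with $C=\alpha=\rho=1$.

Uniformly in $x\in[0,1)$,

$$\mathbb P\{f(Y_n)>x\}=\tfrac12\big(1-(1-2v_n(1-x))^{r_n}\big)\sim r_nv_n(1-x).$$

Hence $\mathbb Ef(Y_n)\sim r_nv_n/2$, and (C.2) holds with $c(f,f)=1/3$. Since $0\le f\le1$ and $nv_n\to\infty$, the truncated moments in (C.1) and (b) vanish for large $n$. The variance in (b) is at most $l_nv_n=o(n^{0.6}v_n)$, as required.

Subtracting the constant $G(0)$ from $G$ bounds the covariance in (3) by

$$2u'\operatorname{Lip}(G)\,\mathbb EX_{n,1}=u'\operatorname{Lip}(G)\,v_n\le u'\operatorname{Lip}(G)\,l^{-0.95}\qquad(l\le n).$$

Also $l_n^{-0.95}\sim n^{-0.475}=o((r_n/n)^3)$, so (d) holds for both $\theta_n$ and $\eta_n$.

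Yet on the event $\{J=0\}$, which has probability $1/2$, we have $Z_n(f)\sim-\frac12\sqrt{nv_n}\to-\infty$. So $Z_n(f)$ has no limit law. $\square$

***Proof of Proposition 2.*** Write $r=r_n$, $v=v_n$ and $I_i=\mathbf 1\{X_i>1-v\}$. We have $X_i=\sum_{s\ge0}b^{-s-1}\zeta_{i-s}$. So, almost surely, $I_i=1$ exactly when $\zeta_i=\dots=\zeta_{i-k_n+1}=b-1$. Counting the prescribed digits gives, for $i_1\le\dots\le i_p$,

$$\mathbb E[I_{i_1}\cdots I_{i_p}]=v\prod_{s=1}^{p-1}\max\big(v,\,b^{-(i_{s+1}-i_s)}\big). \tag{9}$$

*Condition (C.1).* By (9), $\mathbb Ef_h(Y_n)^3\le\mathbb Ef_0(Y_n)^3\le6rv(rv+2)^2=O(rv)$. The left side of (C.1) is therefore $O(rv/\sqrt{nv})=o(rv)$.

*Condition (C.2).* Let $D_s$ be the diameter of $\{0,h,s,s+h'\}$. The product in (9) either equals $b^{-(i_p-i_1)}$ or has a factor $v$. Hence

$$0\le v^{-1}\mathbb E[I_0I_hI_sI_{s+h'}]-b^{-D_s}\le v.$$

Let $N_s$ be the number of $i$ with $1\le i\le r-h$ and $1\le i+s\le r-h'$. Then $N_s\le r$, and $N_s/r\to1$ for fixed $s$. Since $\mathbb Ef_h(Y_n)\le rv$ and $D_s\ge|s|$, dominated convergence gives

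$$\frac{\operatorname{Cov}(f_h(Y_n),f_{h'}(Y_n))}{rv}=\sum_{|s|<r}\frac{N_s}{r}\,b^{-D_s}+O(rv)\longrightarrow\sum_{s\in\mathbb Z}b^{-D_s}.$$

The diameter $D_s$ equals $\max(h,h')$ for $|h-h'|+1$ consecutive values of $s$, and grows by one at each step on either side. The sum is therefore (4).

*Condition (A).* Take $l_n=\lceil3\log_bn\rceil$, $L_n=n$ and

$$g_n(x)=\sum_{i=1}^{r-l_n-h}\min(nx_i,1)\min(nx_{i+h},1).$$

Then $\operatorname{Lip}g_n\le2n$. Since $\mathbb P\{0<X_{n,1}<1/n\}=v/n$,

$$\mathbb E|f_h(Y_n)-g_n(Y_n^-)|\le l_nv+2rv/n\le(l_n+2)v.$$

This is $o(\sqrt{nv}/m_n)$ because $l_n\sqrt{nv}\ll r$.

*Condition (D).* We use the usual coupling for autoregressions [Doukhan and Neumann, 2008, §2]. In the arguments of $G$ in (3), replace the innovations $\zeta_s$, $s\le i_u$, by independent copies. This preserves the law of $G$ and makes it independent of $F$. Each argument moves by at most $b^{-l}/v$, so (3) holds with $\theta_n(l)=b^{-l}/v$. The quantity in (D) is then

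$$m_nr\cdot\frac n{\sqrt{nv}}\cdot\frac{b^{-l_n}}v\le(nv)^{-3/2}\longrightarrow0,$$

and Proposition 1 applies. $\square$
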